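# Idle Slots and Shared Cardinality Constraints in Single-Leader-Multi-Follower games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader can impose a cardinality constraint $\|y\|_0\le K$ on her followers by interdicting some of their variables. Further variables may then vanish at equilibrium, leaving some of the $K$ slots idle. We ask how many idle slots she may have to accept. For games with separable constraints and a strictly $n$-cyclically monotone pseudo-gradient, the worst case is at least $\lfloor K/n\rfloor$ and less than $2(K+1)/(n+1)$. It equals $\lfloor K/n\rfloor$ if $n=2$, if $K<5n$ or if $K\le n(n-1)/2$, and always if the Caccetta–Häggkvist conjecture holds. We deduce that $K+1$ is the exact order of cyclic monotonicity guaranteeing an equilibrium when the followers share the constraint and each has at most one counted variable. At that order the pessimistic leader's problem has a solution. With several constraints, the required order can be exponential.

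## 1 Introduction

In a Single-Leader-Multi-Follower (SLMF) game, a leader chooses $x$ and the followers answer with a Nash equilibrium $y\in\mathbb R^q$ of a game depending on $x$. Aussel, Lasluisa and Salas [2] added the requirement $\|y\|_0\le K$ that at most $K$ entries of $y$ be nonzero. They distinguish three ways of imposing it.

- In the *upper-level* formulation, the followers ignore the constraint, and the leader must find an $x$ at which their equilibrium satisfies it.
- In the *mixed* formulation, derived from the reformulation in [7], the leader interdicts at least $q-K$ variables and the followers play with the others.
- In the *lower-level* formulation, the followers share the constraint.

For the first two, it is proved in [2] that the leader's problem is solvable whenever it is feasible. The third is set aside in [2, Remark 3.2], because the followers' constraint maps may lose convexity and lower semicontinuity.

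The mixed formulation opens $K$ slots, but nothing makes the followers use them: excluding one follower can make others withdraw. *When the leader has to interdict, how many slots may remain idle under her best choice?*

The answer depends on the order $n$ of cyclic monotonicity of the game. This scale runs from strictly monotone games ($n=2$) to games with a strictly convex potential (all $n$). Our main result, Theorem 3.2, shows that the worst number $w(K,n)$ of idle slots, over any number of followers, satisfies
$$\lfloor K/n\rfloor\le w(K,n)\le d(K+1,n).$$
Here $d(N,n)$ is the largest minimum outdegree of a digraph on $N$ vertices without directed cycles of length at most $n$. The Caccetta–Häggkvist conjecture predicts that the two bounds are equal, and its known cases give equality in the ranges listed in the abstract.

Interdictions without idle slots produce equilibria of the lower-level formulation. This yields a sharp existence theorem for that formulation, for which we know of no earlier result beyond potential games. The equilibrium map also turns out to be lower semicontinuous, a property whose failure is a standard obstacle in pessimistic bilevel optimization [21].

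Strong monotonicity is known not to ensure equilibria in games with discrete strategies [17]; see [12] for recent work on integer games with shared constraints. In ecology, cyclic exclusion goes back to [14], and Serván and Allesina [18] study how symmetric Lotka–Volterra communities are assembled from subcommunities. The potential case of our upper bound is close to their results, and we claim no novelty for that case.

Our lower bound uses partitions of the Boolean lattice into intervals, which also describe nondegenerate violator spaces [6]. For $n=2$, partitions with the sizes we need were found by Biró et al. [5]. We construct them for every $n$ with an additional cyclic structure, and realize them by smooth games.

Section 2 fixes the setting. Sections 3 and 4 treat the mixed and lower-level formulations, and Section 5 returns to the facility location model of [2].

## 2 Preliminaries and notation

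We write $[N]=\{1,\dots,N\}$, $\mathbf 1_A$ for the indicator vector of $A$, and $\|\cdot\|$ for the Euclidean norm.

**Cyclic monotonicity.** Let $n\ge2$. A map $F$ on a convex set is *strictly $n$-cyclically monotone* if
$$\sum_{k=1}^n\langle F(z^k),z^{k+1}-z^k\rangle<0,\qquad z^{n+1}=z^1,\tag{2.1}$$
whenever $z^1,\dots,z^n$ are not all equal. By repeating points, (2.1) then holds for shorter cycles too. The non-strict notion is due to Asplund. We use the fact that the plane rotation by $\pi/n$ satisfies (2.1) with $\le$ in place of $<$ (see [1, 3]).

A convenient sufficient condition is
$$F=\nabla\Phi+F_1,\quad \Phi\ \ \mu\text{-strongly convex},\quad F_1\ \ \Lambda\text{-Lipschitz},\quad \Lambda<\mu\sin(\pi/n).\tag{2.2}$$
Indeed, let $\Sigma=\sum_k\|z^{k+1}-z^k\|^2$ and let $\bar z$ be the mean of the points. The gradient contributes at most $-\mu\Sigma/2$ to (2.1). After subtracting $F_1(\bar z)$, the discrete Wirtinger inequality $4\sin^2(\pi/n)\sum_k\|z^k-\bar z\|^2\le\Sigma$ bounds the contribution of $F_1$ by $\Lambda\Sigma/(2\sin(\pi/n))$.

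**Short cycles in digraphs.** Digraphs have no loops or parallel arcs. Clearly $d(N,n)=0$ for $N\le n$, and counting arcs gives $d(N,2)\le(N-1)/2$. The Caccetta–Häggkvist conjecture [8] states that a digraph on $N$ vertices with minimum outdegree at least $m\ge1$ has a directed cycle of length at most $\lceil N/m\rceil$. We use the following results (see also the survey [22]).

**Proposition 2.1.** *The conjecture holds if $m\le5$ [8, 11, 13] or $N\ge2m^2-3m+1$ [19]. In all cases, there is a directed cycle of length at most $2N/(m+1)$ [9], and one of length at most $\lceil N/m\rceil+73$ [20].*

**Followers and interdictions.** The leader chooses $x\in X\subseteq\mathbb R^p$ and has cost $\theta(x,y)$. Follower $i\in[M]$ chooses $y_i\in Y_i(x)\subseteq\mathbb R^{q_i}$ and has a cost $f_i(x,y)$, differentiable in $y_i$. Put $Y(x)=\prod_iY_i(x)\subseteq\mathbb R^q$, and let $F(x,y)=(\nabla_{y_i}f_i(x,y))_i$ be the pseudo-gradient. Throughout, we assume:

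$(H_1)$ The sets $Y_i(x)$ are convex and compact, and $F(x,\cdot)$ is continuous and strictly monotone on $Y(x)$.

The game has *order $n$* if every $F(x,\cdot)$ is strictly $n$-cyclically monotone on $Y(x)$.

An *interdiction* is a set $Z$ of coordinates; it is the support of the multiplier $u$ in [2]. It restricts the followers to
$$Y^Z(x)=\{y\in Y(x):y_j=0\text{ for all }j\in Z\}.$$
If this set is nonempty, the restricted game has a unique Nash equilibrium $y^Z(x)$. It is the point of $Y^Z(x)$ satisfying
$$\langle F(x,y^Z(x)),z-y^Z(x)\rangle\ge0\quad\text{for all }z\in Y^Z(x)\tag{2.3}$$
(see [10, Chapters 1–2]). We omit $x$ when it is fixed, and call $y^\emptyset$ the *free equilibrium*. By uniqueness,
$$Z\subseteq Z'\ \text{ and }\ y^Z\in Y^{Z'}\quad\Longrightarrow\quad y^{Z'}=y^Z.\tag{2.4}$$

**Proposition 2.2.** *In a game of order $n$, suppose that $y^{Z_k}\in Y^{Z_{k+1}}$ for all $k\in[m]$, where $m\le n$ and $Z_{m+1}=Z_1$. Then $y^{Z_1}=\dots=y^{Z_m}$.*

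*Proof.* By (2.3), $\langle F(y^{Z_{k+1}}),y^{Z_k}-y^{Z_{k+1}}\rangle\ge0$ for every $k$. Add these inequalities and apply (2.1) to the reversed cycle. $\square$

## 3 SLMF games with mixed cardinality constraints

In this section $x$ is fixed. We count the nonzero entries in a set $s\subseteq[q]$, and write $\sigma(y)=\{j\in s:y_j\ne0\}$. The constraint is $|\sigma(y)|\le K$, where $1\le K<|s|$. An interdiction $Z\subseteq s$ is *admissible* if $|s\setminus Z|\le K$. We assume:

$(H_2)$ $Y$ is a Cartesian product of convex sets, each involving at most one coordinate of $s$, and $Y^s\neq\emptyset$.

For $s=[q]$, this covers followers of any dimension whose strategy sets are boxes containing the origin. Some separability is necessary: if the constraints force all coordinates to be equal, any interdiction leaves every slot idle.

Suppose that $|\sigma(y^\emptyset)|>K$, so that $x$ is infeasible in the upper-level formulation. The number of *idle slots* of the game is
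$$K-\max\{|\sigma(y^Z)|:Z\text{ admissible}\}.$$
Let $w(K,n)$ be its maximum over all such games of order $n$ satisfying $(H_1)$ and $(H_2)$.

**Example 3.1** (Half of the slots are idle). Let $K$ be even and $N=K+1$. Follower $i\in\mathbb Z/N\mathbb Z$ minimizes $\frac12y_i^2+y_iy_{i-1}-y_i$ over $[0,1]$; similar matrices appear in [15]. The quadratic form of the Jacobian of $F$ is $\frac12\sum_i(z_i+z_{i-1})^2$, which is positive definite because $N$ is odd. The best response is $y_i=1-y_{i-1}$, so all entries of $y^\emptyset$ equal $1/2$. After any nonempty interdiction, all entries are $0$ or $1$, and no two consecutive entries equal $1$. At most $K/2$ slots are used. $\Diamond$

**Theorem 3.2.** *For all $K\ge1$ and $n\ge2$,*
$$\lfloor K/n\rfloor\le w(K,n)\le d(K+1,n).\tag{3.1}$$
*An interdiction meeting the upper bound can be found by computing at most $1+(K+1)(|s|-K)$ equilibria $y^Z$. Moreover:*

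1. *$w(K,n)=0$ if and only if $n\ge K+1$.*
2. *$w(K,n)=\lfloor K/n\rfloor$ if $n=2$, or $K<5n$, or $K\le n(n-1)/2$. The Caccetta–Häggkvist conjecture implies this equality for all $K$ and $n$.*
3. *Always $w(K,n)+1\le 2(K+1)/(n+1)$. For $n>73$, also $w(K,n)<(K+1)/(n-73)$.*

The proof occupies the rest of this section.

### 3.1 The upper bound

**Proposition 3.3.** *Consider a game of order $n$ satisfying $(H_2)$. Let $Z\subseteq s$, and let $S\subseteq\sigma(y^Z)$ be nonempty. Then for some $j\in S$, the point $y^{Z\cup\{j\}}$ vanishes on at most $d(|S|,n)$ coordinates of $S\setminus\{j\}$.*

*Proof.* Write $z^j=y^{Z\cup\{j\}}$. For distinct $j,k\in S$, draw an arc $j\to k$ if $z^j_k=0$, that is, if $z^j\in Y^{Z\cup\{k\}}$. It suffices to exclude directed cycles of length at most $n$.

By Proposition 2.2, such a cycle gives $z^j=z^k=:z$ for some $j\ne k$. A variational inequality over a product holds if and only if it holds on each factor. By $(H_2)$, each factor of $Y^Z$ is also a factor of $Y^{Z\cup\{j\}}$ or of $Y^{Z\cup\{k\}}$. Hence $z=y^Z$. This is impossible, since $z_j=0$ and $j\in\sigma(y^Z)$. $\square$

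Start from $y=y^\emptyset$. While $|\sigma(y)|>K$, put $Z=s\setminus\sigma(y)$, so that $y=y^Z$ by (2.4). Apply Proposition 3.3 to any $K+1$ elements of $\sigma(y)$, and replace $y$ by $y^{Z\cup\{j\}}$.

Each step strictly shrinks $\sigma(y)$ and leaves it with at least $K-d(K+1,n)$ elements. After at most $|s|-K$ steps, $s\setminus\sigma(y)$ is admissible, and it induces $y$. This proves the upper bound in (3.1) and the stated count.

### 3.2 The lower bound

We must control the equilibria of all interdictions at once. We first show how to prescribe them on intervals $[V,W]=\{Z:V\subseteq Z\subseteq W\}$.

**Proposition 3.4.** *Let $n\ge2$, and let $V_t\subseteq W_t\subseteq[N]$ for $t$ in a finite index set. Suppose that there are ranks $\rho_t\in\mathbb R$ and phases $\tau_t\in\mathbb R/\mathbb Z$ such that, whenever $t\ne u$ and $V_t\subseteq W_u$,*
$$\rho_t<\rho_u,\qquad\text{or}\qquad\rho_t=\rho_u\ \text{ and }\ \tau_t-\tau_u\in(0,1/n)+\mathbb Z.\tag{3.2}$$
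*Then there is a game of order $n$, with $N$ scalar followers, smooth costs and $Y=[0,1]^N$, in which $y^Z=v^t:=\mathbf 1_{[N]\setminus W_t}$ for all $t$ and all $Z\in[V_t,W_t]$.*

As in Rockafellar's construction of convex potentials [16], we start from a maximum of affine functions. We perturb it by a multivalued angle that cannot complete a turn in $n$ steps.

*Proof.* **Step 1: a convex function.** Rescale the ranks into $[0,1)$, and define
$$\ell_t(y)=\rho_t-\sum_{j\in V_t}y_j,\qquad A_t=\{u:V_t\subseteq W_u,\ \rho_u=\rho_t\},\qquad Q_t=\operatorname{conv}\{v^u:u\in A_t\}.$$
Note that $t\in A_t$. By (3.2), $\ell_t(v^u)=\rho_t-|V_t\setminus W_u|\le\rho_u$, with equality exactly when $u\in A_t$. Consider the finite convex function
$$\psi_0(y)=\min_\mu\Big\{\sum_u\mu_u\rho_u+2N\Big\|y-\sum_u\mu_uv^u\Big\|\Big\},$$
where $\mu$ ranges over probability vectors. Since $\ell_t$ is $N$-Lipschitz, the expression in braces exceeds $\ell_t(y)$ by at least
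$$\sum_u\mu_u\big(\rho_u-\ell_t(v^u)\big)+N\Big\|y-\sum_u\mu_uv^u\Big\|.$$
Thus $\psi_0\ge\ell_t$, with equality exactly on $Q_t$. At a point of $Q_t$, every minimizing $\mu$ is supported on $A_t$. Consequently, if some of the sets $Q_t$ have a common point, the corresponding sets $A_t$ have a common index.

**Step 2: the angle.** Let $c_{tu}$ be the representative of $\tau_t-\tau_u$ in $[-\frac12,\frac12)$. For $u\in A_t$ we have $c_{tu}\in[0,1/n)$, and $c_{tu}>0$ if $u\ne t$. If $u\in A_t\cap A_{t'}$, it follows that $c_{tt'}=c_{tu}-c_{t'u}$. Hence
$$|c_{tt'}|<1/n\ \text{ if }Q_t\cap Q_{t'}\ne\emptyset,\qquad c_{tt''}=c_{tt'}+c_{t't''}\ \text{ if }Q_t\cap Q_{t'}\cap Q_{t''}\ne\emptyset.\tag{3.3}$$

By compactness, choose $\delta>0$ such that a family of open $(n+1)\delta$-neighbourhoods of the $Q_t$ has a common point only if the corresponding $Q_t$ do. Let $U_t$ be the open $n\delta$-neighbourhood of $Q_t$; it is convex. Take smooth functions $\chi_u$, compactly supported in the $(n+1)\delta$-neighbourhood of $Q_u$, whose sum is $1$ on $\bigcup_tU_t$. Put
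$$h_t=\sum_uc_{tu}\chi_u,\qquad\omega=\sum_t\chi_t\nabla h_t.$$
By (3.3), $h_t-h_{t'}=c_{tt'}$ on the intersection of $U_t$ with the $(n+1)\delta$-neighbourhood of $Q_{t'}$. Therefore $\omega=\nabla h_t$ on $U_t$. Let $\Lambda$ be a Lipschitz constant of $\omega$.

**Step 3: the operator.** Let $D=[-1,2]^N$. Choose $\gamma>0$ such that $\psi_0-\ell_t\ge3\gamma$ at all points of $D$ at distance at least $\delta$ from $Q_t$, for every $t$. Choose $\kappa>0$ with $\kappa\|y\|^2\le\gamma/2$ on $D$. For $\varepsilon>0$, small in terms of all previous choices, define
$$\psi=\psi_0-\gamma+\kappa\|\cdot\|^2,\qquad g_t=\ell_t+\varepsilon^2\|\cdot-v^t\|^2,\qquad G=\max\Big\{\psi,\ \max_t\,(g_t-\varepsilon h_t)\Big\}.$$
These functions have two properties.

(a) If $y\in D$ and $\operatorname{dist}(y,Q_t)\ge\delta$, then $g_t(y)-\varepsilon h_t(y)\le G(y)-\gamma$. This holds because $\psi(y)\ge\ell_t(y)+2\gamma$.

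(b) Near $v^u$, only the index $u$ attains the maximum defining $G$. Indeed, its value at $v^u$ is $\rho_u+O(\varepsilon)$, whereas $\psi(v^u)\le\rho_u-\gamma/2$, and $\ell_t(v^u)<\rho_u$ if $u\notin A_t$. If $u\in A_t$ and $t\ne u$, the value of index $t$ minus that of index $u$ is $\varepsilon^2\|v^u-v^t\|^2-\varepsilon c_{tu}<0$.

Label each $y\in D$ by a term attaining the maximum, using $*$ for $\psi$ and breaking ties in a fixed order. Let $\xi(y)$ be the least-norm subgradient of $\psi$. Define the bounded measurable map
$$F_0(y)=\begin{cases}\nabla g_t(y)&\text{if $y$ has label }t,\\ \xi(y)+\varepsilon\omega(y)&\text{if $y$ has label }*.\end{cases}$$

**Step 4: the cyclic inequality.** We claim that for every cycle $z^1,\dots,z^n$ in $D$, with $\Delta_k=z^{k+1}-z^k$,
$$\sum_k\langle F_0(z^k),\Delta_k\rangle\le-\varepsilon^2\sum_k\|\Delta_k\|^2.\tag{3.4}$$
Equivalently, $\sum_ke_k\le0$, where
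$$e_k=\langle F_0(z^k),\Delta_k\rangle+\varepsilon^2\|\Delta_k\|^2-G(z^{k+1})+G(z^k).$$
If $z^k$ has label $t$, expanding the quadratic $g_t$ gives
$$e_k=\varepsilon\big(h_t(z^{k+1})-h_t(z^k)\big)-(G-g_t+\varepsilon h_t)(z^{k+1}).\tag{3.5}$$
If $z^k$ has label $*$, strong convexity of $\psi$ and $\varepsilon^2\le\kappa/2$ give
$$e_k\le\varepsilon\langle\omega(z^k),\Delta_k\rangle-\tfrac\kappa2\|\Delta_k\|^2.\tag{3.6}$$
In both cases $e_k\le C\varepsilon$, with $C$ independent of $\varepsilon$ and of the cycle. Call step $k$ *far* if $z^k$ has label $t$ and $\operatorname{dist}(z^{k+1},Q_t)\ge\delta$, or if $z^k$ has label $*$ and $\|\Delta_k\|\ge\delta$. There are three cases.

*Some step is far.* By (a), (3.5) and (3.6), $\sum_ke_k\le nC\varepsilon-\min\{\gamma,\kappa\delta^2/2\}<0$.

*All labels are $*$.* Then
$$\sum_k\langle\omega(z^k),\Delta_k\rangle=\sum_k\langle\omega(z^k)-\omega(z^1),\Delta_k\rangle\le n\Lambda\sum_k\|\Delta_k\|^2,$$
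and (3.6) proves the claim when $\varepsilon n\Lambda\le\kappa/2$.

*No step is far, and some label differs from $*$.* Let $t_k$ be the last label other than $*$ occurring, cyclically, at or before $k$. A point with label $t$ is at distance less than $\delta$ from $Q_t$ by (a), and so is its successor. At most $n-1$ steps with label $*$ follow, each shorter than $\delta$. Hence $z^k,z^{k+1}\in U_{t_k}$ for every $k$.

Since $\omega=\nabla h_{t_k}$ on this convex set and $\varepsilon\Lambda\le\kappa$, both (3.5) and (3.6) yield $e_k\le\varepsilon(h_{t_k}(z^{k+1})-h_{t_k}(z^k))$. Summing,
$$\sum_ke_k\le\varepsilon\sum_k(h_{t_k}-h_{t_{k+1}})(z^{k+1})=\varepsilon\sum_kc_{t_kt_{k+1}}.$$
The last sum is an integer, because the phases telescope. By (3.3), its absolute value is less than $1$. It is therefore zero, and (3.4) follows.

**Step 5: smoothing.** Extend $F_0$ by zero, and let $F$ be its convolution with a smooth, even probability density of small support. Averaging (3.4) over translates shows that $F$ satisfies (3.4) on $[0,1]^N$. By (b), $F_0$ is affine near $v^t$, so $F(v^t)=\nabla g_t(v^t)=-\mathbf 1_{V_t}$.

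The costs $f_i(y)=\int_0^{y_i}F_i(\zeta,y_{-i})\,d\zeta$ have pseudo-gradient $F$. If $Z\in[V_t,W_t]$, then $v^t\in Y^Z$ and $\langle F(v^t),z-v^t\rangle=0$ for all $z\in Y^Z$. Thus $y^Z=v^t$. $\square$

It remains to find suitable intervals with large upper ends. On singletons, the next construction gives the circulant digraphs of Behzad, Chartrand and Wall [4].

**Proposition 3.5.** *For all $N\ge1$ and $n\ge2$, the subsets of $[N]$ can be partitioned into intervals $[V_t,W_t]$ satisfying (3.2), such that one interval is $\{\emptyset\}$ and all others have $|W_t|\ge N/n$.*

*Proof.* **The intervals.** Give each $j\in[N]$ the *copies* $(j,a)$, $a\in\mathbb Z$. The copy $(j,a)$ has position $j+aN/2$ and colour $a\bmod2$. Order all copies by position, breaking ties by $a$. The shift $a\mapsto a+1$ preserves the order and exchanges the colours. The copies of one colour occupy a translate of $\mathbb Z$, each position once, and moving one position forward adds $1$ to $j$ modulo $N$.

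The copies of a nonempty set $Z$ split into maximal runs of one colour. Call the first copy of each run its *head*. By shift invariance, the heads are all the copies of a nonempty set $H=H(Z)\subseteq Z$. Their successive positions $p_k$ satisfy $p_{k+|H|}=p_k+N/2$.

The *zone* of head $k$ consists of all copies of its colour, whether or not they come from $Z$, with position in the open interval
$$\Big(p_k,\ \big(1-\tfrac2n\big)p_k+\tfrac2n\,p_{k+1}\Big).\tag{3.7}$$
It lies strictly between heads $k$ and $k+1$. The zones together consist of all copies of a set $R(H)\subseteq[N]\setminus H$, which depends only on $H$.

Adding or deleting elements of $R(H)$ does not change the heads. Hence the intervals $[V,W]$, with $V=Z\setminus R(H)$ and $W=Z\cup R(H)$, partition the nonempty subsets of $[N]$.

The lengths $\lambda_k$ of $|H|$ consecutive intervals (3.7) sum to $N/n$. Zone $k$ has as many elements as there are integers in $(0,\lambda_k)$. This number lies in $[\lambda_k-1,\lambda_k]$, and is less than $\lambda_k$ if $\lambda_k>0$. Therefore
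$$|R(H)|<N/n\le|H|+|R(H)|\le|W|.\tag{3.8}$$

**Ranks and phases.** Give $[V,W]$ the rank $N|H|+|V|$ and the phase $\frac1N\sum_{j\in V}j$. Give $\{\emptyset\}$ rank $0$ and any phase, so that (3.2) holds for the pairs involving it.

Let $[V',W']$ and $[V,W]$ be distinct intervals of nonempty sets with $V'\subseteq W$. Put $H'=H(V')$ and $H=H(W)$. Passing from $W$ to $V'$ can delete or merge runs, but cannot split them. Thus $|H'|\le|H|$, and equality requires every run to survive. If $|H'|<|H|$, the rank strictly decreases, as required.

Suppose that $|H'|=|H|$. Each head then stays in place or moves forward within its run, so no right endpoint in (3.7) decreases. A surviving old head is a new head. A surviving copy in an old zone is either a new head or belongs to a new zone. The latter is excluded, since $V'\cap R(H')=\emptyset$. It follows that
$$V'\setminus H'\subseteq W\setminus(H\cup R(H))=V\setminus H.$$
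If this inclusion is strict, the rank again strictly decreases.

Otherwise the ranks are equal and $H'\subseteq H\cup R(H)$. Each head stays in place or moves into its own zone. The total displacement $b$ of $|H|$ consecutive heads is thus at most $|R(H)|$, which is less than $N/n$ by (3.8). Also $b>0$, because the intervals are distinct. Finally,
$$\sum_{j\in V'}j-\sum_{j\in V}j\equiv b\pmod N,$$
which proves (3.2). $\square$

*End of the proof of Theorem 3.2.* Apply Propositions 3.4 and 3.5 with $N=K+1$ and $s=[N]$. The free equilibrium has $K+1$ nonzero entries. Every nonempty interdiction leaves at most
$$K+1-\lceil(K+1)/n\rceil=K-\lfloor K/n\rfloor$$
of them. This proves (3.1). Assertion 1 and the case $n=2$ follow from the elementary bounds on $d$.

Put $k=\lfloor K/n\rfloor$ and $m=k+1$. Then $\lceil(K+1)/m\rceil\le n$, so the conjecture for these parameters gives $d(K+1,n)\le k$. If $K<5n$, then $m\le5$. If $K\le n(n-1)/2$, then $2m^2-3m+1=k(2k+1)\le kn\le K$. Proposition 2.1 now gives assertion 2. Its last two bounds, applied with $m=d(K+1,n)$ when this number is positive, give assertion 3. The first inequality of assertion 3 is meant for that case, $n\le K$; for $n>K$ we simply have $w(K,n)=0<2(K+1)/(n+1)$. $\square$

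## 4 SLMF games with lower-level cardinality constraints

As in [2, Remark 3.1], we allow several constraints
$$\|y_{s_l}\|_0\le K_l,\qquad l\in[r],\tag{4.1}$$
with disjoint sets $s_l\subseteq[q]$ and $1\le K_l<|s_l|$. Put $s=\bigcup_ls_l$, and call $Z\subseteq s$ admissible if $|s_l\setminus Z|\le K_l$ for all $l$.

Each follower now minimizes $f_i$ subject to $y_i\in Y_i(x)$ and (4.1). Let $E(x)$ be the set of generalized Nash equilibria. The pessimistic leader solves
$$\min_{x\in X}\ \max_{y\in E(x)}\theta(x,y).\tag{4.2}$$
In place of $(H_2)$, we assume:

$(H_3)$ Each follower controls at most one coordinate of each $s_l$.

$(H_4)$ $X$ is nonempty and compact, $\theta$ is lower semicontinuous, $F$ is jointly continuous, and each map $Y^Z$, $Z\subseteq s$, is lower semicontinuous with compact graph.

Under $(H_4)$, the domain of $Y^Z$ is open and closed in $X$. The function $y^Z$ is continuous on it, by passing to the limit in (2.3) and using uniqueness.

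**Proposition 4.1.** *Assume $(H_3)$, and let $y\in Y(x)$ satisfy (4.1). Then $y\in E(x)$ if and only if $y=y^Z(x)$ for every minimal admissible $Z\subseteq s\setminus\sigma(y)$. In particular, $E(x)$ is finite.*

*Proof.* Deviations within $Y^Z(x)$ respect (4.1), which proves necessity. Conversely, let $y'$ be a feasible unilateral deviation from $y$. By $(H_3)$, the supports of $y$ and $y'$ are nested within each $s_l$. Their common zeros therefore contain a minimal admissible $Z$. Since $y=y^Z(x)$ and $y'\in Y^Z(x)$, the deviation is not profitable. $\square$

### 4.1 Existence of solutions

Let $r=1$. If $|\sigma(y)|<K$, then by $(H_3)$ the shared constraint restricts no unilateral deviation. Together with Proposition 4.1 and (2.4), this gives
$$E(x)=\{y^\emptyset(x):|\sigma(y^\emptyset(x))|\le K\}\ \cup\ \{y^Z(x):Z\subseteq s,\ |\sigma(y^Z(x))|=K\}.\tag{4.3}$$
So when the free equilibrium violates the constraint, $E(x)$ consists of the outcomes of interdictions with no idle slot.

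The existence proofs in [2] rest on a closed equilibrium graph. That property fails here even for independent followers.

**Example 4.2** (No optimistic solution). Let $X=Y_1=Y_2=[0,1]$, $K=1$, $f_1=(y_1-x)^2$ and $f_2=(y_2-1)^2$. Then $E(x)=\{(x,0),(0,1)\}$ for $x>0$, while $E(0)=\{(0,1)\}$. The infimum of $y_1+y_2$ over the graph of $E$ is not attained. $\Diamond$

**Theorem 4.3.** *Let $r=1$, and assume that*

1. *$(H_1)$, $(H_3)$ and $(H_4)$ hold;*
2. *$Y^s(x)\ne\emptyset$ for all $x\in X$;*
3. *the game has order $K+1$.*

*Then $E$ is nonempty-valued and lower semicontinuous, and problem (4.2) has a solution.*

*Proof.* The assumptions imply $(H_2)$ at each $x$. Nonemptiness follows from Theorem 3.2 and (4.3).

Let $\bar y\in E(\bar x)$, let $B=\sigma(\bar y)$, and let $U$ be a neighbourhood of $\bar y$ on which the coordinates in $B$ are nonzero. If $|B|=K$, then $y^{s\setminus B}(x)\in E(x)\cap U$ for $x$ near $\bar x$.

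If $|B|<K$, then $\bar y=y^\emptyset(\bar x)$. By (2.4), $\bar y=y^Z(\bar x)$ for all $Z\subseteq s\setminus B$. For $x$ near $\bar x$, all the corresponding points $y^Z(x)$ lie in $U$. If $|\sigma(y^\emptyset(x))|\le K$, we are done.

Otherwise, run the procedure of Section 3.1, now choosing $S\subseteq\sigma(y)\setminus B$ with $|S|=K+1-|B|$. The interdictions avoid $B$, so the iterates stay in $U$. Since $d(|S|,K+1)=0$, each step preserves the coordinates in $B$ and $K-|B|$ coordinates of $S$. The procedure ends with exactly $K$ nonzero counted entries, hence at a point of $E(x)\cap U$.

Thus $E$ is lower semicontinuous. So is the function $x\mapsto\max_{y\in E(x)}\theta(x,y)$, which therefore attains its minimum on $X$. $\square$

For $K\ge2$, Theorem 3.2 shows that order $K$ does not suffice. This is already the case for the lower-level linear data of [2].

**Example 4.4** (Sharpness for quadratic costs). Let $K\ge2$ and $N=K+1$. Define the $N\times N$ matrix $P$, with indices modulo $N$, by
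$$P_{kj}=\cos\Big(\frac{2\pi(k-j)}N-\frac\pi K\Big)+\eta\,\mathbf 1_{\{k=j\}},\qquad\eta=\cos\Big(\frac{2\pi}N-\frac\pi K\Big)-\cos\frac\pi K>0.$$
Then $P=A^\top\mathcal RA+\eta I$, where $\mathcal R$ is the rotation by $\pi/K$ and column $j$ of $A$ is the unit vector at angle $2\pi j/N$. So $P$ is strictly $K$-cyclically monotone, and so is $P^{-1}$, by reversing cycles.

Take $N$ scalar followers with $F(y)=P^{-1}(y-\mathbf 1)$ and $Y=[0,C]^N$. Testing (2.3) with $z=0$ bounds all $y^Z$ independently of $C$. Choose $C$ above this bound.

The free equilibrium is $\mathbf 1$. A point $y=y^Z$ whose only zero is at $j$ would satisfy $F(y)=-\lambda e_j$, that is, $y=\mathbf 1-\lambda Pe_j$. But $P_{j+1,j}=P_{jj}$, so $y_{j+1}=y_j=0$. By (4.3), $E=\emptyset$. $\Diamond$

### 4.2 Several cardinality constraints

Let $L=\prod_l\binom{|s_l|}{K_l}$ be the number of minimal admissible interdictions. Order $L$ always suffices. For one constraint, Theorem 4.3 lowers it to $K+1$, but in general it cannot be lowered.

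**Theorem 4.5.**

1. *Assume $(H_1)$, $(H_3)$ and $(H_4)$, and that each $Y(x)$ contains a point satisfying (4.1). If the game has order $L$, the conclusions of Theorem 4.3 hold.*
2. *If $|s_l|=K_l+1$ for all $l$ and $L=\prod_l(K_l+1)\ge3$, there is a smooth game of order $L-1$, with scalar followers and $Y_i=[0,1]$, that has no equilibrium.*

*Proof.* For the first assertion, fix $x$ and consider the minimal admissible $Z$ with $Y^Z(x)\ne\emptyset$. Draw an arc $Z\to Z'$ if $y^Z(x)\in Y^{Z'}(x)$ and $y^{Z'}(x)\ne y^Z(x)$. This digraph has between $1$ and $L$ vertices, so it is acyclic by Proposition 2.2. By Proposition 4.1, each sink gives an equilibrium.

Now let $\bar y\in E(\bar x)$, and let $\mathcal Z$ be the family of minimal admissible sets disjoint from $\sigma(\bar y)$. For $Z\in\mathcal Z$ we have $y^Z(\bar x)=\bar y$. For $x$ near $\bar x$, the points $y^Z(x)$, $Z\in\mathcal Z$, are thus close to $\bar y$ and nonzero on $\sigma(\bar y)$. No arc leaves $\mathcal Z$, so $\mathcal Z$ contains a sink. This proves lower semicontinuity, and we conclude as before.

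For the second assertion, a minimal admissible set consists of one element from each $s_l$. List these sets cyclically as $Z_1,\dots,Z_L$ so that consecutive ones differ in one group. Such a cyclic Gray code exists because a Cartesian product of complete graphs is Hamiltonian when it has at least three vertices.

Put $V_t=Z_t$, $W_t=Z_t\cup Z_{t+1}$, $\rho_t=0$ and $\tau_t=t/L$. For $t\ne u$, the inclusion $V_t\subseteq W_u$ forces $t=u+1$. So Proposition 3.4 applies with $n=L-1$. Each $y^{Z_t}$ vanishes on $Z_{t+1}$ and differs from $y^{Z_{t+1}}$. By Proposition 4.1, there is no equilibrium. $\square$

For instance, $r$ constraints, each allowing one of two variables, require exactly order $2^r$.

**Remark 4.6.** Without $(H_3)$, no finite order suffices in Theorem 4.5. Let two followers choose in the unit simplex of $\mathbb R^2$, with costs $\frac12\|y_1\|^2+\varepsilon\langle y_1,y_2\rangle$ and $\frac12\|y_2\|^2-\varepsilon\langle y_1,y_2\rangle$. By (2.2), the game has order $n$ for $0<\varepsilon<\sin(\pi/n)$. The constraint $\|y\|_0\le2$ confines both followers to vertices, where they play matching pennies.

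## 5 Application to facility location

In [2, Section 5], a planner builds charging stations $h$, indicated by $x_h\in\{0,1\}$. Driver $i$ chooses a probability vector $y_i$ supported on the built stations, and minimizes
$$\sum_h\Big(a_h-\frac1{d_{ih}}+\alpha_h\sum_jy_{jh}\Big)y_{ih}.$$
Here $a_h$ is a price, $d_{ih}$ a distance and $\alpha_h>0$ a congestion factor. At most $K_h\ge1$ drivers may use station $h$ with positive probability. The upper-level formulation can be infeasible, and [2] considers interdiction by the planner unrealistic.

Let the drivers share the capacity constraints instead, so that a driver may join a station only while it has a free slot. Discard the vacuous constraints with $K_h\ge M$. Each driver has one variable per station, so $(H_3)$ holds. The game has every order, since $F$ is the gradient of the strictly convex function
$$\sum_{i,h}\Big(a_h-\frac1{d_{ih}}\Big)y_{ih}+\frac12\sum_h\alpha_h\Big[\Big(\sum_iy_{ih}\Big)^2+\sum_iy_{ih}^2\Big].$$
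An equilibrium therefore exists exactly when $\sum_hK_hx_h\ge M$, as minimizing this potential also shows.

Suppose that such a plan exists, and let the planner choose both a plan of this kind and prices in a nonempty compact set. The maps $Y^Z$ are locally constant, so $(H_4)$ holds for every lower semicontinuous $\theta$. By Theorem 4.5, some choice of stations and prices is optimal against the worst equilibrium of the drivers.

## 6 Conclusions

Enforcing a cardinality constraint by interdiction can leave $\lfloor K/n\rfloor$ slots idle in a game of order $n$. The loss is always less than $2(K+1)/(n+1)$, whatever the number of followers. It disappears exactly at order $K+1$, which is also the threshold for existence of equilibria under one shared constraint. These statements are unconditional.

Outside the ranges of Theorem 3.2, we have proved $w(K,n)=\lfloor K/n\rfloor$ only under the Caccetta–Häggkvist conjecture. We do not know whether this equality is equivalent to the conjecture, or whether the structure of games allows a direct proof.
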